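# Packing Rooted Cuts and Arborescences Without Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum packing of rooted directed cuts, the maximum packing of spanning arborescences, and the maximum flow in a weighted complete directed graph on $n$ vertices. A circuit with arbitrary nondecreasing binary gates that estimates any one of these three values within a factor $\rho$ has size at least $2^{\lfloor c\sqrt{n/\rho}/\log^3 n\rfloor}$, where $c>0$ is an absolute constant. Size $2^{O(n/\rho)}n^{O(1)}$ suffices. Thus the best factor attainable in polynomial size is $n$ up to powers of $\log n$. For flows the lower bound holds already on undirected graphs with unit capacities.

## 1. Introduction

Let $G$ be the complete directed graph on a set $N$ of $n\ge 2$ vertices, with a root $r$, a sink $q\ne r$, and a nonnegative vector $w$ of edge weights. For $r\in X\subsetneq N$, the *rooted cut* $(X,\bar X)$ consists of the edges leading from $X$ to $\bar X=N-X$. Put

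$$\tau(w)=\text{the least weight of a spanning arborescence rooted at } r, \tag{1.1}$$

$$\kappa(w)=\min_X w(X,\bar X),\qquad \varphi(w)=\min_{X\not\ni q} w(X,\bar X). \tag{1.2}$$

Fulkerson [10] proved that $\tau(w)$ is the value of a maximum packing of rooted cuts. By a theorem of Edmonds [8], $\kappa(w)$ is the value of a maximum packing of spanning arborescences. The number $\varphi(w)$ is the value of a maximum flow from $r$ to $q$, and symmetric vectors $w$ represent undirected networks.

Fulkerson's algorithm repeatedly finds the least weight in a cut and subtracts it from every weight in that cut. The value it computes is a nondecreasing function of $w$, so one may ask whether the subtractions can be avoided. They can for shortest paths. They can also for undirected spanning trees, where $O(n^3)$ operations $\min$, $\max$ and $+$ suffice [16]. We shall show that for both packing problems of Fulkerson's blocking pair, a short computation by nondecreasing operations cannot give even a rough estimate.

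A *monotone real circuit* is a nonempty sequence of *gates*. Each gate applies a function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments and otherwise arbitrary, to edge weights or values of earlier gates. The last gate gives the output $f(w)$, and the number of gates is the *size*. Constants, minima, maxima, sums, products of nonnegative numbers, rounding and threshold tests are all allowed. The circuit *estimates $F$ within $\rho$* if

$$F(w)\le f(w)\le \rho F(w)\qquad\text{for all } w\ge 0. \tag{1.3}$$

Let $S_F(n,\rho)$ be the least size of such a circuit. We prove that there are positive absolute constants $c,c'$ such that, for $F=\tau,\kappa,\varphi$ and $1\le\rho\le n$,

$$2^{\lfloor c\sqrt{n/\rho}/\log^3 n\rfloor}\ \le\ S_F(n,\rho)\ \le\ 2^{c'n/\rho}\,n^{c'}. \tag{1.4}$$

(Here $\log$ is binary.) In particular, for fixed $0<\epsilon\le1$ the factor $n^{1-\epsilon}$ requires size $\exp(n^{\epsilon/2-o(1)})$. Circuits of polynomial size attain the factor $n/\log n$, and any factor they attain is $\Omega(n/\log^8 n)$.

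Jerrum and Snir [14] showed that exact computation of $\tau$ by $\min$ and $+$ takes $2^{\Omega(n)}$ operations. Hertrich and Stargalla [13] have a similar bound with scalar multiplications added, and Jukna and Seiwert [15] study approximation by $(\min,+)$ and $(\max,+)$ circuits. These models do not allow $\min$ and $\max$ together, and the undirected case shows that this restriction matters. For monotone real circuits, Hajiaghayi and Yun [11] exclude a factor $n^{o(1)}$ in polynomial size for the NP-hard directed Steiner tree problem. Our bound excludes a nearly linear factor already in the spanning case, with weights 0 and 1.

For $\kappa$ and $\varphi$ the closest results we know concern bipartite matching, a special case of directed flow. After the work of Razborov [22] and of Cavalar, Göös, Riazanov, Sofronova and Sokolov [6], Rao [21] proved that monotone Boolean circuits separating matching number at least $K$ from matching number less than $k$ have size $2^{\Omega(k/\sqrt K)}$ (see [3, Theorem 2.3]). For a gap $\rho$ this gives $2^{\Omega(\sqrt n/\rho)}$, which says nothing beyond $\rho=\sqrt n$. For constant $\rho$ Rao's exponent exceeds ours by a factor of order $\log^3 n$. Ours is the larger once $\rho$ exceeds a constant times $\log^6 n$.

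We follow [6, 21] in using Razborov's method of approximations with matchings as terms, and Pudlák [19] in extending that method to real gates. The main new step is in Section 2. There we construct a random hypergraph whose edges can all be met by about $k$ points, but which almost surely includes a member of any prescribed well-spread family of small matchings. Section 3 deduces that small circuits cannot distinguish this hypergraph from a matching with far more than $k$ edges. Section 4 realizes both objects by edge weights and proves the lower bound in (1.4). Section 5 proves the upper bound.

## 2. Chains and labelings

We use the spread lemma of Alweiss, Lovett, Wu and Zhang [2], as sharpened by Rao [20], in the form recorded in [4, Theorem 3].

**Spread lemma.** *There is a constant $B\ge1$ with the following property. Let $j\ge1$, $0<\pi,\eta\le\frac12$, and $x\ge B\pi^{-1}\ln(j/\eta)$. Suppose a family of $j$-element sets has at least $x^j$ members, and no set of $h\ge1$ elements lies in more than $x^{j-h}$ of them. If the elements are chosen independently with probability $\pi$, the chosen set includes a member of the family with probability at least $1-\eta$.*

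(The reference assumes $j\ge2$. For $j=1$ the assertion follows from $(1-\pi)^x\le\eta$.)

Throughout Sections 2 and 3, let $t,m,k,K,s$ be positive integers with

$$m\le 2^t,\qquad k\le K,\qquad 1536\,B\,tkK\le m,\qquad s\le \frac{k}{800\,t\ln m}. \tag{2.1}$$

Take disjoint *layers* $V_1,\dots,V_t$, each consisting of $m$ *sites*. A *chain* is a set with one site from each layer. A *$j$-matching* is a set of $j$ pairwise disjoint chains. Write

$$M=m^t,\qquad R=\frac{m}{4kt},\qquad \sigma=\frac{48BM}{R},\qquad \varepsilon=2e^{-k/96},$$

so that $M$ is the number of chains.

Call a family of $j$-matchings *spread* if it has at least $\sigma^j$ members and no set of $h\ge1$ chains lies in more than $\sigma^{j-h}$ of them. Call a random set $\Gamma$ of chains *ample* if, for $1\le j\le 2s$ and every spread family $\mathcal F$ of $j$-matchings,

$$\Pr[\Gamma\text{ includes no member of }\mathcal F]\le\varepsilon. \tag{2.2}$$

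We obtain ample sets by labeling the sites. Each *color* $i=1,\dots,k$ has a *plain label* $i$ and a *starred label* $i^*$. A chain is *caught* by color $i$ if one of its sites carries $i^*$ and all its other sites carry $i$.

Choose layer numbers $\ell_1,\dots,\ell_k$ independently and uniformly from $\{1,\dots,t\}$. Given these, consider three ways of assigning labels.

* **The free labeling.** Each site receives each plain label with probability $1/(2k)$, and each site of $V_{\ell_i}$ receives $i^*$ with probability $1/m$. All these events are independent.
* **Labeling I.** Each site receives exactly one plain label, chosen uniformly. The label $i^*$ goes to exactly one site $z_i$, chosen uniformly in $V_{\ell_i}$. All choices are independent.
* **Labeling II.** Each site, independently of the others, receives at most one label in all. Each label has the same probability at that site as in the free labeling. This is possible because these probabilities sum to at most $\frac12+k/m\le1$.

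The free labeling is the easiest to analyze, while I and II are the ones needed in Section 4. To compare them we use the exchange argument from McDiarmid's clutter percolation [18].

**Lemma 2.1.** *Let $\mathcal W$ be a family of subsets of a finite set $E$, each having at most one element in $D\subseteq E$. Let $Z$ be a random subset of $E-D$. Let $P,Q$ be random subsets of $D$, each independent of $Z$, such that*

$$\Pr[Q\cap H\neq\emptyset]\ge\Pr[P\cap H\neq\emptyset]\qquad\text{for all }H\subseteq D.$$

*Then $Z\cup Q$ is at least as likely as $Z\cup P$ to include a member of $\mathcal W$.*

*Proof.* Fix $Z$. If it includes a member, both events occur. Otherwise apply the hypothesis to the set $H$ of those $e\in D$ for which $Z\cup\{e\}$ includes a member. ∎

The next lemma compares one color with $R$ independent random chains. It depends on the star being allowed in any layer. A family of chains may be confined to a few sites of one layer, but unless it is very small it cannot be so confined in every layer.

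**Lemma 2.2.** *Let $H$ be a set of $\delta M$ chains. In the free labeling, a given color catches a member of $H$ with probability at least $\frac1{12}\min(1,R\delta)$.*

*Proof.* Let the color be $i$, and put $p=\lfloor m/(4k)\rfloor\ge m/(8k)$. For a site $v$, let $\delta_v$ be the fraction of the chains through $v$ that belong to $H$. Put

$$\mu=\frac1{tm}\sum_v\min(1,p\delta_v).$$

We first show that the probability in question is at least $\mu/6$. By Chernoff's bound, every layer has at least $p$ sites labeled $i$, except with probability at most $te^{-m/(16k)}\le\frac12$. Condition on the numbers of these sites in the layers, all being at least $p$. We may generate the labeled sets by drawing $p$ independent uniform chains and then completing their sites at random, in each layer, to a set of the prescribed size. By symmetry this gives the correct distribution.

Independently, some site carries $i^*$ with probability at least $1-1/e$. In that event choose one such site $v$ at random. It is uniformly distributed over all $tm$ sites. Substitute $v$ for the site in its layer in each of the $p$ chains. We obtain $p$ independent uniform chains through $v$, all caught by color $i$. One of them lies in $H$ with probability

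$$1-(1-\delta_v)^p\ge(1-1/e)\min(1,p\delta_v).$$

Since $\frac12(1-1/e)^2>\frac16$, the first assertion follows.

It remains to show that $\mu\ge\frac12\min(1,R\delta)$. Call $v$ *heavy* if $p\delta_v\ge1$, and *light* otherwise. Let $u$ be the fraction of all sites that are heavy. If $u\ge\frac12$, then $\mu\ge\frac12$, so assume $u<\frac12$.

By the inequality of arithmetic and geometric means, at most a fraction $u^t$ of all chains consist wholly of heavy sites. Every other member of $H$ has a light site. Hence $\frac1m\sum_{v\text{ light}}\delta_v\ge\delta-u^t$, and

$$\mu\ge u+\frac pt(\delta-u^t).$$

By (2.1) we have $pu^{t-1}\le (m/4)2^{1-t}<1$. Therefore $\mu\ge p\delta/t\ge R\delta/2$. ∎

**Theorem 2.3.** *In each of the labelings I and II, the set of caught chains is ample.*

*Proof.* Let $\mathcal F$ be a spread family of $j$-matchings, where $1\le j\le2s\le k/48$. Say that a labeling *succeeds* if the chains of some member of $\mathcal F$ are caught by distinct colors. We show that all three labelings succeed with probability at least $1-\varepsilon$. (Spread families have been colored in a similar way in work on rainbow thresholds [5, 12].)

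Begin with the free labeling, and let $\Gamma_i$ be the set of chains caught by color $i$. These sets are independent. Let $\mathcal W$ consist of all sets

$$\{(C_1,i_1),\dots,(C_j,i_j)\},\qquad \{C_1,\dots,C_j\}\in\mathcal F,\quad i_1,\dots,i_j\text{ distinct}.$$

Success means that $\bigcup_i\Gamma_i\times\{i\}$ includes a member of $\mathcal W$.

Define independent random sets $P_i$ as follows. With probability $\frac1{12}$ color $i$ is *active*, and then $P_i$ contains each chain independently with probability $\pi=R/M\le\frac12$. Otherwise $P_i$ is empty. The set $P_i$ meets a given set of $\delta M$ chains with probability at most $\frac1{12}\min(1,R\delta)$. A member of $\mathcal W$ uses each color at most once. By Lemmas 2.1 and 2.2, replacing the $\Gamma_i$ by the $P_i$, one at a time, does not increase the probability of success.

The number $k'$ of active colors is at least $k/24$, except with probability at most $e^{-k/96}$. Fix such a set of active colors. Let $\gamma\ge k/48$ be the geometric mean of $k',k'-1,\dots,k'-j+1$. At least $(\sigma\gamma)^j$ members of $\mathcal W$ use only active colors. For $1\le h\le j$, a set of $h$ pairs lies in at most

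$$\sigma^{j-h}\prod_{a=h}^{j-1}(k'-a)\le(\sigma\gamma)^{j-h}$$

of these. Moreover,

$$\sigma\gamma\ge Bk/\pi\ge B\pi^{-1}\ln(je^{k/96}).$$

The spread lemma, with $\eta=e^{-k/96}$, bounds the conditional probability of failure by $e^{-k/96}$. Thus the free labeling fails with probability at most $\varepsilon$.

Now regard a labeling as a set of pairs (site, label). It succeeds precisely when it includes a *witness*, formed as follows. Take a member of $\mathcal F$ and give its chains distinct colors. In the chain of color $i$, put $i^*$ on one site and $i$ on the others. A witness uses each site at most once, because the chains are disjoint. It uses each starred label at most once, because the colors are distinct.

Fix $\ell_1,\dots,\ell_k$. To pass from the free labeling to labeling I, apply Lemma 2.1 in turn to the blocks $D=\{v\}\times\{1,\dots,k\}$ and $D=V_{\ell_i}\times\{i^*\}$. To pass to labeling II, apply it to the blocks consisting of all pairs with a given site. In each block, independent events are replaced by mutually exclusive events of at least the same probabilities. This cannot decrease the probability of any union of them, so the lemma applies. Hence I and II also succeed with probability at least $1-\varepsilon$. ∎

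## 3. Monotone circuits and ample sets

Suppose we are given a nonnegative weight vector $w_\emptyset$ and, for each chain $C$, a vector $w_C\ge w_\emptyset$. For a nonempty matching $T$, let $w_T$ be the componentwise maximum of the vectors $w_C$, $C\in T$.

**Theorem 3.1.** *Assume (2.1). Let $\Gamma$ be ample, and let $\tilde w$ be a random vector, jointly distributed with $\Gamma$, such that*

$$\tilde w\ge w_\emptyset,\qquad \tilde w\ge w_C\quad\text{for all }C\in\Gamma. \tag{3.1}$$

*If $f$ is computed by a monotone real circuit of size at most $4^{s-1}$, then there is a $K$-matching $Y$ for which*

$$\Pr[f(\tilde w)\ge f(w_Y)]\ge\tfrac34 .$$

For the proof, define a *table of order $d$* to be a real function $a$ on the matchings with at most $d$ chains that is nondecreasing under inclusion. For any set $\Delta$ of chains, let $a[\Delta]$ be the largest value $a(T)$ with $T\subseteq\Delta$, the empty matching being allowed.

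Call a nonempty matching $T$ *essential* for $a$ if $a(T)>a(T')$ for every proper subset $T'$ of $T$. A minimal matching attaining $a[\Delta]$ is either empty or essential.

**Lemma 3.2.** *For every table $b$ of order $2s$ there is a table $b^*\ge b$ of order $2s$ such that*

(i) $\Pr\big[\,b^*[\Gamma]>b[\Gamma]\,\big]\le4^{-s}$;

(ii) *for $1\le j\le2s$, fewer than $\sigma^j$ of the $j$-matchings are essential for $b^*$.*

*Proof.* All matchings in this proof have at most $2s$ chains. We build a family $\mathcal U$, initially empty. There is one stage for each value $\theta$ of $b$, taken in decreasing order.

At stage $\theta$, first add every $T$ with $b(T)\ge\theta$. Then, as long as some $T_0\notin\mathcal U$ satisfies

$$\Pr[\,T-T_0\subseteq\Gamma\text{ for some }T\in\mathcal U\text{ with }T\supseteq T_0\,]\ge1-\varepsilon, \tag{3.2}$$

add $T_0$ and all matchings that include it. Let $b^*(T)$ be the value $\theta$ of the stage at which $T$ enters. The family $\mathcal U$ is always closed upward, so $b^*$ is a table. Clearly $b^*\ge b$.

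Each $T_0$ is used at most once. By (2.1), the number of uses of (3.2) is therefore at most $(M+1)^{2s}\le e^{4st\ln m}\le e^{k/200}$. Hence the events in (3.2) occur for all these uses, except with probability at most

$$\varepsilon e^{k/200}\le2e^{-k/200}\le2e^{-4s}\le4^{-s}.$$

Suppose they all occur. We claim that at every moment of stage $\theta$, if $\Gamma$ includes a member of $\mathcal U$, then $b[\Gamma]\ge\theta$. This property survives the passage to a smaller $\theta$ and the addition of matchings with $b(T)\ge\theta$. It also survives a use of (3.2), because if $\Gamma$ includes $T_0$, it includes an earlier member $T$ as well. Thus $b^*[\Gamma]\le b[\Gamma]$, which proves (i).

Suppose next that there are at least $\sigma^j$ essential $j$-matchings. Choose $T_0$ maximal subject to having fewer than $j$ chains and lying in at least $\sigma^{j-|T_0|}$ of them. Such a set exists, since the empty set qualifies. Let $\mathcal E$ be the family of essential $j$-matchings that include $T_0$. By maximality, $\{T-T_0:T\in\mathcal E\}$ is spread.

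Let $T_1$ minimize $b^*$ on $\mathcal E$. At the end of stage $b^*(T_1)$ we have $\mathcal E\subseteq\mathcal U$, so (2.2) shows that $T_0$ satisfies (3.2). It must therefore belong to $\mathcal U$ by then. Hence $b^*(T_0)\ge b^*(T_1)$, contrary to $T_1$ being essential. ∎

*Proof of Theorem 3.1.* We attach a table $a_g$ of order $s$ to each input and each gate $g$. For the input $w(e)$, put $a_g(T)=w_T(e)$. For a gate $g=\psi(g_1,g_2)$, form the table

$$b_g(T)=\psi\big(a_{g_1}[T],a_{g_2}[T]\big)$$

of order $2s$, and let $a_g$ be the restriction of $b_g^*$ to order $s$.

By Lemma 3.2(i), with probability at least $\frac34$ we have $b_g^*[\Gamma]=b_g[\Gamma]$ at every gate. In that event,

$$a_g[\Gamma]\le g(\tilde w)\qquad\text{for all }g. \tag{3.3}$$

For inputs this follows from (3.1). For gates it follows inductively from

$$a_g[\Gamma]\le b_g^*[\Gamma]=b_g[\Gamma]\le\psi\big(a_{g_1}[\Gamma],a_{g_2}[\Gamma]\big).$$

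Now let $Y$ be a uniformly random $K$-matching. For $j\le2s$, a given $j$-matching lies in $Y$ with probability

$$\frac{K(K-1)\cdots(K-j+1)}{\big(m(m-1)\cdots(m-j+1)\big)^t}\le\Big(\frac{2K}{M}\Big)^j\le(4\sigma)^{-j}.$$

Here we used $(1-j/m)^t\ge1-jt/m\ge\frac12$ and $2K\sigma/M=384BtkK/m\le\frac14$. By Lemma 3.2(ii), $Y$ includes an essential $j$-matching of a given $b_g^*$ with probability at most $4^{-j}$. Since

$$4^{s-1}\sum_{j>s}4^{-j}+\sum_{j\ge1}4^{-j}=\tfrac1{12}+\tfrac13<1,$$

we can fix $Y$ with two properties. At no gate does it include an essential matching with more than $s$ chains. At the output gate it includes no essential matching at all.

The first property gives

$$a_g[Y]\ge g(w_Y)\qquad\text{for all }g. \tag{3.4}$$

For inputs there is equality, since $s\ge1$. At a gate, the union of matchings attaining $a_{g_1}[Y]$ and $a_{g_2}[Y]$ is a subset of $Y$ with at most $2s$ chains. Thus

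$$a_g[Y]=b_g^*[Y]\ge b_g[Y]\ge\psi\big(a_{g_1}[Y],a_{g_2}[Y]\big),$$

and (3.4) follows by induction.

The second property gives $a_f[Y]=a_f(\emptyset)$ at the output. So whenever (3.3) holds,

$$f(w_Y)\le a_f(\emptyset)\le a_f[\Gamma]\le f(\tilde w).\qquad ∎$$

## 4. Construction and example

Given $n$ and $\rho$, put $x=\sqrt{n/\rho}/\log^3n$. Suppose that $x$ exceeds a sufficiently large absolute constant. Set

$$t=\lceil\log n\rceil,\qquad m=\Big\lfloor\frac{n-2}{2t}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\frac{m}{4608Bt\rho}}\Big\rfloor,$$

$$K=\lfloor2\rho k\rfloor+1,\qquad s=\Big\lfloor\frac{k}{800\,t\ln m}\Big\rfloor .$$

Then $s-1\ge c_0x$ for an absolute constant $c_0>0$. Since $K\le3\rho k$, all the conditions (2.1) hold.

For each $F=\tau,\varphi,\kappa$ we shall construct vectors satisfying the hypotheses of Theorem 3.1, together with

$$F(w_Y)\ge K\ \text{ for every $K$-matching }Y,\qquad \Pr[F(\tilde w)\le2k]\ge\tfrac12. \tag{4.1}$$

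This excludes an estimating circuit of size at most $4^{s-1}$. Indeed, since $\frac34+\frac12>1$, Theorem 3.1 would give a matching $Y$ and an outcome $\tilde w$ with

$$K\le F(w_Y)\le f(w_Y)\le f(\tilde w)\le\rho F(\tilde w)\le2\rho k<K .$$

**Packing rooted cuts.** Identify the sites with $tm$ vertices other than $r$, and call the remaining non-root vertices *idle*. Let $w_\emptyset=0$, and let $w_C$ be the incidence vector of the rooted cut $(N-C,C)$. Disjoint chains give disjoint cuts. Thus $w_Y$ admits a packing of $K$ rooted cuts, and $\tau(w_Y)\ge K$.

Take labeling I, and call $z_1,\dots,z_k$ the *centers*. For each site $v$ that is not a center, put $\tilde w(z_i,v)=0$, where $i$ is the plain label of $v$. Put $\tilde w(r,v)=0$ for idle $v$. Give every other edge weight 1. The edges of weight zero, together with the edges from $r$ to the centers, form a spanning arborescence. Hence $\tau(\tilde w)\le k$.

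Suppose $C$ is caught by color $i$, so that $z_i\in C$. An edge of weight zero with its head in $C$ ends at a site that is not a center. That site has plain label $i$, so the edge begins at $z_i$. Consequently every edge of $(N-C,C)$ has weight 1. This is (3.1) for the set $\Gamma$ of caught chains, which is ample by Theorem 2.3.

For an illustration, too small to satisfy (2.1), take the layers $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8,9\}$ and two colors:

| Color | Center | Other sites | Edges of weight zero |
|---|---|---|---|
| 1 | 1 | 3, 4, 7, 9 | (1,3), (1,4), (1,7), (1,9) |
| 2 | 5 | 2, 6, 8 | (5,2), (5,6), (5,8) |

Here $\tau(\tilde w)=2$. The matching $Y$ with chains $\{1,4,7\}$, $\{2,5,8\}$, $\{3,6,9\}$ has $\tau(w_Y)=3$. Its first two chains are caught, and their cuts can be packed in $\tilde w$. The third chain misses both centers.

**Flows.** Represent each site $v$ by two vertices $v^-,v^+$ different from $r$ and $q$. This is possible because $2tm+2\le n$. Call any remaining vertices idle. To a chain $C=\{v_1,\dots,v_t\}$, listed in the order of the layers, associate the path

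$$r,\ v_1^-,\ v_1^+,\ v_2^-,\ v_2^+,\ \dots,\ v_t^-,\ v_t^+,\ q. \tag{4.2}$$

Let $w_C$ be 1 on the edges of this path, in both directions, and 0 elsewhere. Let $w_\emptyset=0$. Disjoint chains give edge-disjoint paths, so $\varphi(w_Y)\ge K$.

Take labeling II, in which no site has two labels. Let $X$ consist of

* $r$ and the idle vertices;
* $v^-$ and $v^+$, if $v$ is unlabeled;
* $v^-$ and $v^+$, if $v$ has plain label $i$ and lies in a layer before $V_{\ell_i}$;
* $v^-$ alone, if $v$ has a starred label.

Let $\tilde w$ be 0 on all edges between $X$ and $\bar X$, in either direction, except those joining the two vertices of a starred site. Let it be 1 on all other edges. Then $\tilde w$ is symmetric, $q\notin X$, and $\tilde w(X,\bar X)$ is the number of starred sites. This number has mean $k$, so Markov's inequality gives the second part of (4.1).

If $C$ is caught, the path (4.2) stays in $X$ until it reaches the starred site $v$ of $C$. It then crosses by the edge $(v^-,v^+)$ and stays in $\bar X$. Hence $\tilde w\ge w_C$. Again the caught chains form an ample set satisfying (3.1).

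**Packing arborescences.** In all the vectors $w_\emptyset,w_C,\tilde w$ of the flow construction, raise the weight of every edge directed from $q$ to $n$. This preserves (3.1) and does not change the weight of the cut $(X,\bar X)$ just constructed.

In $w_Y$, a rooted cut with $q$ on the side of $r$ now has weight at least $n\ge K$. Every other rooted cut meets all $K$ paths. Thus (4.1) holds for $\kappa$.

Finally choose $0<c\le c_0$ so small that $cx<1$ for all the values of $x$ excluded at the start. For those values the following bound is 1 and holds trivially. We have proved

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for $n\ge2$ and $1\le\rho\le n$, every monotone real circuit estimating $\tau$, $\kappa$ or $\varphi$ within $\rho$ has size at least*

$$2^{\lfloor c\sqrt{n/\rho}/\log^3n\rfloor}.$$

*This remains true if the estimate is required only on $(0,1)$-vectors for $\tau$, only on symmetric $(0,1)$-vectors for $\varphi$, and only on vectors with entries $0,1,n$ for $\kappa$.*

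## 5. Circuits for rough estimates

The upper bounds are assembled from familiar devices. They show that the range of factors in Theorem 4.1 cannot be extended by more than a power of $\log n$.

Consider $\tau$ first. Let $L(u,U)$ be the least weight of a set of edges in which every vertex of $U$ can be reached from $u$. Divide $N-\{r\}$ into at most $\rho$ groups $U_1,U_2,\dots$, each with at most $2n/\rho+1$ vertices, and put

$$f(w)=\sum_i L(r,U_i).$$

Each term is at most $\tau(w)$, and the union of the minimizing edge sets includes a spanning arborescence. Thus $f$ estimates $\tau$ within $\rho$.

The distances $L(u,\{v\})$ take $O(n^3)$ minima and additions. For $|U|\ge2$, the recursion of Dreyfus and Wagner [7] is

$$L(u,U)=\min_{v\in N,\ \emptyset\ne U'\subsetneq U}\big(L(u,\{v\})+L(v,U')+L(v,U-U')\big).$$

It computes $f$ with $3^{2n/\rho}n^{O(1)}$ gates.

Next let $F$ be $\kappa$ or $\varphi$. If $\rho<12$, compute $F$ exactly by listing its cuts, using $O(2^nn^2)$ gates. For $\rho\ge12$ we use random sampling of edges, in the spirit of Karger [17], and remove the randomness by Adleman's argument [1].

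Give the edges independent exponential random variables $\lambda_e$ of mean 1, and put

$$\beta(w)=\min_D\ \max_{e\in D}\ w(e)/\lambda_e ,$$

where $D$ ranges over the cuts defining $F$. For $\varphi$ this is the largest bottleneck capacity of a path from $r$ to $q$ under the scaled weights. For $\kappa$ it is the least of these capacities over all sinks. Once the $\lambda_e$ are fixed, the Floyd–Warshall recursion with $\max$ and $\min$ computes $\beta$ with $O(n^3)$ gates.

For a fixed cut $D$, the inner maximum is at most $\theta>0$ with probability $e^{-w(D)/\theta}$. Hence, if $0<F(w)<\infty$,

$$\Pr[4n\beta(w)<F(w)]\le2^ne^{-4n}\le e^{-3n},\qquad \Pr\big[4n\beta(w)\le\tfrac\rho3F(w)\big]\ge e^{-12n/\rho}.$$

Let $h$ be the minimum of $\lceil2e^{12n/\rho}\rceil\le3e^n$ independent copies of $4n\beta$. Then

$$F(w)\le h(w)\le\tfrac\rho3F(w) \tag{5.1}$$

fails with probability at most $3e^{-2n}+e^{-2}<\frac14$. By Hoeffding's inequality, the median $g$ of an odd number $Q$ of independent copies of $h$ fails (5.1) with probability at most $e^{-Q/8}$. These statements remain valid if some weights are $\infty$.

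There are at most $(2n^2+2)^{n^2}$ vectors whose entries are either $\infty$ or multiples of $1/(2n^2)$ in $[0,1]$. With $Q=O(n^2\log n)$, we can therefore fix the random choices so that $g$ satisfies (5.1) on all such vectors with $0<F<\infty$.

Now let $w$ be any vector with $F(w)=1$. Obtain $w^-$ by rounding its entries down to multiples of $1/(2n^2)$ and replacing those above 1 by 1. Obtain $w^+$ by rounding up and replacing those above 1 by $\infty$. A cut has fewer than $n^2$ edges, and a minimum cut of $w$ has no entry above 1. It follows that

$$\tfrac12\le F(w^-)\le1\le F(w^+)\le\tfrac32 .$$

By monotonicity, $\frac12\le g(w)\le\rho/2$. Both $F$ and $g$ are positively homogeneous, and $g$ vanishes when $F$ does. So $2g$ estimates $F$ within $\rho$ on all nonnegative vectors. The median takes $O(Q^2)$ further minima and maxima, and the total size is $e^{12n/\rho}n^{O(1)}$. We have proved

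**Theorem 5.1.** *For $n\ge2$ and $1\le\rho\le n$, each of $\tau,\kappa,\varphi$ can be estimated within $\rho$ by a monotone real circuit of size $2^{O(n/\rho)}n^{O(1)}$.*

Theorems 4.1 and 5.1 together give (1.4). They determine the best factor for polynomial size up to a power of $\log n$. They leave a roughly quadratic gap in the logarithm of the size, which we have not closed.

A substantially stronger lower bound would need different parameters from those of Section 4. For example, on $(0,1)$-vectors one can test whether $\varphi>2k$ by deleting each set of $2k$ edges in turn and checking that $q$ can still be reached. This takes $n^{O(k)}$ monotone gates, while our lower bound is $2^{\Omega(k/\log^2n)}$. For the flow values we separate, exhaustive search is therefore optimal up to a factor $O(\log^3n)$ in the exponent.
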